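# THE REGRET–DIMENSION STAIRCASE OF CONVEX SURROGATES FOR OVERLAP LOSSES UNDER LIMITED DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How good can decisions be when a convex surrogate has fewer coordinates than exact calibration requires? We study overlap losses in which a decision selects $K$ of $n$ items and an outcome contains $m$ items. Here $m$ is fixed, $K/n$ tends to a limit in $(0,1)$, and decoding may be randomized. Suppose the dependence ratio of the outcome distribution, a chi-squared comparison with the product of its smoothed marginals, is at most $C_n$, where $C_n\to\infty$ and $C_n=n^{o(1)}$. For every non-integer $0<\omega<m$, the best worst-case regret of a convex surrogate with $n^\omega$ coordinates is then $G_{\lfloor\omega\rfloor}+o(1)$. The gap $G_r$ measures the advantage of $r$-wise independent selection within each outcome over the best actual decision. When $K/n\to1/2$, a resampling inequality shows that the last step is also exact under arbitrary dependence. In that regime we obtain the whole curve, over all distributions, for $m\le3$. For large $m$, an example shows that the intermediate steps can fail without the dependence restriction. The matching surrogates are not claimed to be computationally efficient.

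## 1 INTRODUCTION

A predictor trained with a convex surrogate passes a vector of scores to a decoder, and the length of that vector is a design budget. For symmetric fixed-cardinality overlap losses, Anonymous (2026) computes the budget needed for zero regret. It equals the total dimension of the active Johnson layers and can be of order $n^m$. A system with a smaller budget needs a different quantity: the least regret that any convex surrogate of its size can guarantee.

Consider an example. Three of $n$ sites fail, half of the sites can be protected, and a decision succeeds if it protects at least two failed sites. Only the first and third layers are active, and exact calibration needs $\Theta(n^3)$ coordinates. With $n^\omega$ coordinates, we show that the optimal worst-case regret over all outcome distributions tends to

$$
\tfrac12\quad(0<\omega<1),\qquad \tfrac7{27}\quad(1<\omega<2),\qquad \tfrac14\quad(2<\omega<3),\qquad 0\quad(\omega>3).
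$$

Between integer exponents, extra coordinates have no asymptotic value. Crossing the quadratic threshold helps even though the second layer is inactive.

The example suggests asking for this curve for every overlap loss. Regression on order-$r$ marginals is a natural candidate at budget $n^r$, but it can be far from optimal. A convex surrogate can use some coordinates to decide what the others should measure. An exact answer must account for this adaptivity in both the construction and the lower bound.

**Contributions.** Throughout, $m$ is fixed and decoders may randomize.

- **Every step under limited dependence.** If the dependence ratio is at most $C$, then $(C\log n)^{O(1)}n^r$ coordinates attain regret $G_r+\epsilon$. If $K/n$ is bounded away from $0$ and $1$, improving on $G_r$ by a constant needs $\Omega((n/\log n)^{r+1})$ coordinates, even for bounded $C$.
- **The last step under arbitrary dependence.** For $m\ge3$ and $K/n\to1/2$, the optimal regret for $m-1<\omega<m$ tends to $2^{-m}$ times the absolute $m$-th difference of the utility profile. This completes the curve for $m\le3$ in that regime.
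- **Two separations.** For one family of losses with large $m$, nearly quadratic dimension beats marginals of any prescribed fixed order under limited dependence. The same family shows that the dependence restriction cannot be dropped in general.

## 2 RELATED WORK

Ramaswamy & Agarwal (2016) introduced convex calibration dimension and its feasible-subspace lower bound. Finocchiaro et al. (2021) express such bounds through affine sets of distributions that share a minimizer; Lemma 4 is a version of their argument. Anonymous (2026) applies the feasible-subspace bound to overlap losses. Work on inexact surrogates gives guarantees for particular constructions (Struminsky et al., 2018; Nueve et al., 2024). Zhang (2026) constructs approximate Jaccard surrogates and asks for matching lower bounds for that loss (Table 1).

**Table 1: Closely related results.**

| Work | Loss | Regret | Conclusion |
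|---|---|---|---|
| Ramaswamy & Agarwal (2016) | Finite | Zero | General dimension bounds |
| Anonymous (2026) | Overlap | Zero | Exact dimension |
| Zhang (2026) | Jaccard | Positive | Dimension upper bounds |
| This paper | Overlap, fixed $m$ | Positive | Optimal regret under limited dependence |

Relaxation gaps determine optimal performance in other models of constraint satisfaction (Raghavendra, 2008; Chan et al., 2013; Fei et al., 2025). The first gap $G_1$ comes from the concave closure (Calinescu et al., 2007) and is an additive relative of the correlation gap (Agrawal et al., 2012). Hiding a solution behind bounded independence is an established idea (Austrin & Mossel, 2009; Feldman et al., 2015), as is the dual use of $L_1$ approximation (Dachman-Soled et al., 2015). Our lower bound combines these ideas with hypercontractivity.

Our constructions use regularity partitions (Frieze & Kannan, 1999) and the iterative refinement of a hypothesis by linear queries (Feldman, 2017). Sequential interfaces are akin to conditional elicitation (Emmer et al., 2015). The resampling step in Section 5 is in the spirit of the copy construction of Zhang & Yeung (1998).

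## 3 SURROGATES, DEPENDENCE, AND INDEPENDENCE GAPS

Let $\Omega_k$ be the family of $k$-subsets of $[n]$. Assume $1\le m,K<n$ and put $\kappa=\min(K,n-K)$. Fix a utility profile $u:\{0,\dots,m\}\to[0,1]$, with loss $1-u$. For a distribution $p$ on $\Omega_m$, define

$$
u_S(e)=u(|S\cap e|),\qquad U(S;p)=\mathbb E_p u_S,\qquad \mathrm{OPT}(p)=\max_{S\in\Omega_K}U(S;p).
$$

For a distribution $\rho$ on $\Omega_K$, write $u_\rho$ and $U(\rho;p)$ for the corresponding averages. Put $\mathrm{Reg}(\rho;p)=\mathrm{OPT}(p)-U(\rho;p)$. We write $\log$ for the base-two logarithm.

**Definition 1 (Optimal regret).** *A $d$-dimensional convex surrogate consists of a nonempty convex set $Z\subseteq\mathbb R^d$, convex functions $\psi(\cdot;e):Z\to\mathbb R$ that are bounded below, and a decoder $z\mapsto\rho(z)$. Write $\psi(z;p)=\mathbb E_p\psi(z;e)$. The surrogate has regret at most $\gamma$ on a class $\mathcal P$ if, for all $p\in\mathcal P$,*

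$$
\psi(z_k;p)\to\inf_z\psi(z;p)\quad\Longrightarrow\quad\limsup_k\mathrm{Reg}(\rho(z_k);p)\le\gamma .
$$

*Let $\Gamma(d,\mathcal P)$ be the infimum of such $\gamma$ over surrogates of dimension at most $d$.*

At $\gamma=0$ this is ordinary calibration, since one can output the most probable decision under $\rho(z)$.

**Definition 2 (Dependence ratio).** *With $p_i=\Pr_p(i\in e)$, put*

$$
\mu_p(e)=\prod_{i\in e}\Big(p_i+\frac1n\Big),\qquad \mathrm{dep}(p)=\sum_e\frac{p(e)^2}{\mu_p(e)} .
$$

*Let $\mathcal P_C=\{p:\mathrm{dep}(p)\le C\}$, and let $\mathcal P_\infty$ be the class of all distributions.*

The marginals may be arbitrarily uneven. Distributions with $p(e)\le\prod_{i\in e}p_i$, including negatively associated ones, lie in $\mathcal P_1$. Equal mixtures of $k$ such distributions lie in $\mathcal P_{k^{m-1}}$. Every distribution has $\mathrm{dep}(p)\le n^{m-1}$. We will use the bound $\sum_e\mu_p(e)\le(m+1)^m/m!\le3^{m+1}$.

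### 3.1 The independence gaps

For $x\in[0,1]^m$, let $\bar u_r(x)$ be the maximum of $\mathbb E_{s\sim\nu}u(s_1+\dots+s_m)$ over laws $\nu$ on $\{0,1\}^m$ that agree with independent $\mathrm{Bernoulli}(x_i)$ variables on every set of at most $r$ coordinates. Thus $\bar u_0=\max u$, and $\bar u_m$ is the expectation under full independence. With $H=\{x\in[0,1]^n:\sum_i x_i=K\}$, define

$$
\bar U_r(x;p)=\mathbb E_{e\sim p}\,\bar u_r\big((x_i)_{i\in e}\big),\qquad G_r=\max_{p\in\mathcal P_\infty,\ x\in H}\big[\bar U_r(x;p)-\mathrm{OPT}(p)\big]. \tag{1}
$$

The gaps depend on $u,n,K$ and satisfy $G_0\ge G_1\ge\dots\ge G_m\ge0$.

Two elementary inequalities will be used repeatedly:

$$
|\bar u_r(x)-\bar u_r(x')|\le\|x-x'\|_1,\qquad U(S;p)\le\mathrm{OPT}(p)+\frac m\kappa\big||S|-K\big|\quad(S\subseteq[n]). \tag{2}
$$

For the first, pass each bit through an independent channel that moves its mean from $x_i$ to $x_i'$ and changes it with probability $|x_i-x_i'|$. For the second, add or delete uniformly random items until the set has size $K$. Each item changes with probability at most $||S|-K|/\kappa$. Applying the second inequality to an independent rounding of $x\in H$ gives

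$$
G_r\le\max_{x\in[0,1]^m}\big[\bar u_r(x)-\bar u_m(x)\big]+m\sqrt n/\kappa . \tag{3}
$$

## 4 THE STAIRCASE: SUFFICIENCY AND NECESSITY

### 4.1 Sufficiency

**Theorem 1 (Attaining each step).** *For every $m$ and $\epsilon>0$ there is a constant $a$ such that, for all $u,n,K$, all $C\ge2$, and all $0\le r<m$,*

$$
\Gamma\big((C\log n)^a n^r,\ \mathcal P_C\big)\le G_r+\epsilon .
$$

A *sequential interface* is a list of records $R=(R_1,\dots,R_T)$ of the form

$$
R_t(p)=\mathbb E_{e\sim p}F_t\big(R_1(p),\dots,R_{t-1}(p);e\big),
$$

where each $F_t(\cdot;e)$ is a continuous vector-valued map. Its dimension is the total length of its records. The following lemmas are proved in Appendices A and B.

**Lemma 1 (Convex implementation).** *Let $\mathcal P$ be compact. If some decoder of a $d$-dimensional sequential interface has regret at most $\gamma$ for all $p\in\mathcal P$, then $\Gamma(d,\mathcal P)\le\gamma$.*

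**Lemma 2 (Local certificates).** *For every $m$ and $\epsilon>0$ there are $\eta\in(0,1)$ and $a_0$ with the following property. Let $C\ge2$ and $1\le r<m$. Let $w$ be a distribution with $\sum_e w(e)^2/\mu_q(e)\le4C$ for some distribution $q$. Then there are a decision $S_w$ and a space $V_w$ of functions on $\Omega_m$, of dimension at most $D_0=(C\log n)^{a_0}n^r$, such that $\mathrm{Reg}(S_w;p)\le G_r+\epsilon$ whenever*

$$
|\mathbb E_pf-\mathbb E_wf|\le\eta\quad\text{for all }f\in V_w\text{ with }\|f\|_\infty\le1. \tag{4}
$$

The space $V_w$ need not vary continuously with $w$. The proof of Theorem 1 restores continuity without increasing the exponent of $n$.

*Proof of Theorem 1.* Assume $\epsilon<1$. For $r=0$, output a uniformly random $K$-set. Its utility is the same for every outcome and equals $\min_p\mathrm{OPT}(p)$, so its regret is at most $G_0$. Now let $r\ge1$.

**Blending certificates.** Let $\mathcal W$ be the set of distributions $w$ covered by Lemma 2. Choose finitely many $w^j\in\mathcal W$ whose open $\ell_1$-balls of radius $\eta/2$ cover $\mathcal W$, with certificates $(S_j,V_j)$. For $w\in\mathcal W$, define probability weights

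$$
\theta_j(w)\propto(\eta/2-\|w-w^j\|_1)_+ .
$$

The first record consists of the item marginals and determines $\mu=\mu_p$. Operations involving $\mu$ are coordinatewise. Let $\Pi_j$ be the Euclidean projector onto $\{\sqrt\mu f:f\in V_j\}$, and put

$$
Q(\mu,w)=\Big(\sum_j\theta_j(w)\Pi_j-\delta I\Big)_+,\qquad \delta=\frac{\epsilon\eta^2}{8\cdot3^{m+1}C},
$$

where the positive part is spectral. Then $0\preceq Q\preceq I$. The sum has trace at most $D_0$, so $\operatorname{rank}Q\le D_0/\delta$.

**Improving a hypothesis.** Let $\mathrm{Proj}$ be the nearest-point map onto the probability simplex in the norm $\|v\|_\mu=\|v/\sqrt\mu\|_2$. Define

$$
w_0=\mathrm{Proj}(0),\quad y_t=\frac{p-w_t}{\sqrt\mu},\quad Q_t=Q(\mu,w_t),\quad w_{t+1}=\mathrm{Proj}\big(w_t+\sqrt\mu\,Q_ty_t\big).
$$

Projection does not increase the distance to $p$, and $(I-Q_t)^2\preceq I-Q_t$. Hence

$$
\|y_0\|_2^2\le C,\qquad \|y_{t+1}\|_2^2\le\|y_t\|_2^2-\langle y_t,Q_ty_t\rangle .
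$$

In particular $\|w_t\|_\mu\le2\sqrt C$, so every iterate lies in $\mathcal W$. With $T=\lceil1/\delta\rceil$, some $t<T$ satisfies $\langle y_t,Q_ty_t\rangle\le C\delta$. For this $t$,

$$
\sum_j\theta_j(w_t)\|\Pi_jy_t\|_2^2\le\langle y_t,Q_ty_t\rangle+\delta\|y_t\|_2^2\le2C\delta .
$$

For $f\in V_j$ with $\|f\|_\infty\le1$, Cauchy–Schwarz gives $|\mathbb E_pf-\mathbb E_{w_t}f|^2\le3^{m+1}\|\Pi_jy_t\|_2^2$. Draw $j\sim\theta(w_t)$. By Markov's inequality, with probability at least $1-\epsilon$ all these differences are at most $\eta/2$. Since $\|w_t-w^j\|_1<\eta/2$, condition (4) then holds at $w^j$. The random decision $S_j$ therefore has regret at most $G_r+2\epsilon$.

**Compressing the records.** It remains to recover each $Q_ty_t$ from few coordinates. All maps above are continuous and semialgebraic. We use two standard facts: a semialgebraic map does not increase dimension, and a semialgebraic family has dimension at most that of its base plus that of its largest fiber (Bochnak et al., 1998).

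Let $X_t$ be the set of states $(\mu,w_t)$ arising from $p\in\mathcal P_C$, and let

$$
E_t=\{(\mu,w,v):(\mu,w)\in X_t,\ v\in\operatorname{im}Q(\mu,w)\}.
$$

We have $\dim X_0\le n$, and $X_{t+1}$ lies in a semialgebraic image of $E_t$. By induction, $\dim E_t\le n+(t+1)D_0/\delta$.

Consider matrices $A$ with $\dim E_t+1$ rows. For fixed $v\ne0$, the equation $Av=0$ has codimension $\dim E_t+1$. The matrices that annihilate some nonzero $v$ occurring in $E_t$ thus form a set of positive codimension. Choose $A_t$ outside this set. It is injective on $\operatorname{im}Q(\mu,w)$ for every $(\mu,w)\in X_t$. Record

$$
A_tQ_ty_t=\mathbb E_{e\sim p}\big[A_tQ_t\big((\mathbf 1_e-w_t)/\sqrt\mu\big)\big],
$$

where $\mathbf 1_e$ is the point mass at $e$. Given the state, this record determines $Q_ty_t$. It therefore determines the next state and, since $Q_t$ is symmetric, the number $\langle y_t,Q_ty_t\rangle$. The decoder can thus find a suitable $t$.

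Each state is a continuous function of $p$ that is determined by the earlier records. Since $\mathcal P_C$ is compact, the state is a continuous function of those records. Tietze's theorem extends the integrands continuously to all inputs. We obtain a sequential interface of dimension at most

$$
n+T(n+TD_0/\delta+1)\le(C\log n)^an^r .
$$

Apply Lemma 1 and rescale $\epsilon$. □

### 4.2 Necessity

**Theorem 2 (No improvement before the next power).** *Fix $m$, $\alpha\in(0,1/2]$, and $\epsilon>0$. There are $c,C_0,n_0>0$ such that, for all $u$, $n\ge n_0$, $\alpha n\le K\le(1-\alpha)n$, and $0\le r<m$,*

$$
\Gamma\big(c(n/\log n)^{r+1},\ \mathcal P_{C_0}\big)\ge G_r-\epsilon .
$$

Call $p$ *$\tau$-spread* if $\Pr_p(A\subseteq e)\le\tau^{|A|}$ for every $A\subseteq[n]$. Two distributions *agree on $V$* if they give the same expectation to every function in $V$. Appendix C proves the next three lemmas.

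**Lemma 3 (Spread instances).** *For fixed $m,\alpha,\epsilon$ there are $\beta\in(0,1/2]$ and $M$ with the following property. For all large $n$ and all $u,K,r$ as in Theorem 2, some $(M/n)$-spread $p$ and some $x\in[\beta,1-\beta]^n$ satisfy*

$$
\bar U_r(x;p)\ge\mathrm{OPT}(p)+G_r-\epsilon,\qquad \frac m\kappa\Big(\Big|\sum_ix_i-K\Big|+\sqrt n\Big)\le\epsilon .
$$

**Lemma 4 (Shared minimizers).** *Let $\Lambda\ge1$, and suppose a $d$-dimensional surrogate has regret at most $\gamma$ on the distributions $q\le\Lambda p$. There is a space $V$ of functions on $\operatorname{supp}p$, containing the constants and of dimension at most $d+2$, such that $\mathrm{OPT}(q)\le\mathrm{OPT}(p)+\gamma$ whenever $q\le\Lambda p$ agrees with $p$ on $V$.*

**Lemma 5 (Hidden gain).** *Let $p$ be $\tau$-spread, $x\in[\beta,1-\beta]^n$, and $\Lambda=\beta^{-m}$. Let $V$ contain the constants and have dimension $D\le n^m$. Suppose $t=m\log n>2$ and $\vartheta=tm\tau/\beta^2\le1$. For $S\subseteq[n]$, let $\Phi(S)$ be the maximum of $U(S;q)$ over distributions $q\le\Lambda p$ that agree with $p$ on $V$. If $S$ contains each $i$ independently with probability $x_i$, then*

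$$
\mathbb E\,\Phi(S)\ge\bar U_r(x;p)-(4m^2D\vartheta^{r+1})^{1/4}.
$$

*Proof of Theorem 2.* Take $p,x$ from Lemma 3, and put $\Lambda=\beta^{-m}$ and $C_0=\Lambda M^m$. Every $q\le\Lambda p$ satisfies $q(e)\le C_0n^{-m}\le C_0\mu_q(e)$, so $q\in\mathcal P_{C_0}$.

Suppose a surrogate has regret at most $\gamma$ on $\mathcal P_{C_0}$, and take $V$ from Lemma 4. By (2) and Lemma 3, $\mathbb E\,\Phi(S)\le\mathrm{OPT}(p)+\gamma+\epsilon$. Since $\vartheta=O(\log n/n)$, a sufficiently small $c$ makes the error in Lemma 5 at most $\epsilon$. Then $\mathbb E\,\Phi(S)\ge\mathrm{OPT}(p)+G_r-2\epsilon$. Thus $\gamma\ge G_r-3\epsilon$, and we rescale $\epsilon$. □

### 4.3 The optimal curve

**Corollary 1 (Regret–dimension staircase).** *Fix $m$ and $u$. Let $K/n$ converge to a limit in $(0,1)$, and let $C_n\to\infty$ with $C_n=n^{o(1)}$. For every non-integer $0<\omega<m$,*

$$
\Gamma(n^\omega,\mathcal P_{C_n})=G_{\lfloor\omega\rfloor}+o(1).
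$$

*Proof.* Put $r=\lfloor\omega\rfloor$ and fix $\epsilon$. For large $n$, we have $C_n\ge C_0$, and $n^\omega$ lies between the dimensions in Theorems 1 and 2. □

For $\omega\ge m$, squared-loss prediction of the full distribution has zero regret.

## 5 EXACT STEPS UNDER ARBITRARY DEPENDENCE

Theorem 2 is also a lower bound on $\mathcal P_\infty$. We now match it there at both ends of the staircase. Put

$$
b_u=2^{-m}\sum_{q=0}^m(-1)^{m-q}\binom mq u(q),\qquad |b_u|\le\tfrac12 .
$$

**Theorem 3 (Resampling surrogate).** *Let $m\ge3$ and $0<\epsilon<1$. For all $u,n,K$,*

$$
\Gamma\Big(\binom n{m-1}+O(m\epsilon^{-2}n^2\log n),\ \mathcal P_\infty\Big)\le|b_u|+\epsilon .
$$

*Proof.* For a decision $S$, let $\sigma_i=1$ on $S$ and $\sigma_i=-1$ elsewhere. Then

$$
u_S(e)=h_S(e)+b_u\prod_{i\in e}\sigma_i,
$$

where $h_S$ is a sum of terms involving at most $m-1$ items of $e$. The order-$(m-1)$ inclusion probabilities determine $\mathbb E_ph_S$. They form the first record.

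**A resampling majorant.** Let $w$ be a strictly positive distribution. Given $e$, choose $X\in e$ uniformly and put $Y=e\setminus\{X\}$. Then draw $X'\notin Y$ with probability proportional to $w(Y\cup\{X'\})$. Choose a sign $\varsigma$ with $b_u=\varsigma|b_u|$, and set

$$
A=\varsigma\sigma_X\prod_{i\in Y}\sigma_i,\qquad A'=\varsigma\sigma_{X'}\prod_{i\in Y}\sigma_i,\qquad v_{S,w}(e)=u_S(e)+|b_u|\,\mathbb E\big[(1-A)(1+A')\mid e\big].
$$

Clearly $u_S\le v_{S,w}\le3$. If $e\sim w$, then $A$ and $A'$ are independent and identically distributed given $Y$. Hence

$$
\mathbb E_wv_{S,w}=U(S;w)+|b_u|\big(1-\mathbb E\,[\mathbb E(A\mid Y)^2]\big)\le\mathrm{OPT}(w)+|b_u|. \tag{5}
$$

The top-order term cancels in the majorant:

$$
v_{S,w}(e)=h_S(e)+|b_u|\,\mathbb E\big[1+A'-\sigma_X\sigma_{X'}\mid e\big].
$$

The conditional mean of $A'$ given $(X,Y)$ depends only on $Y$. Thus $\mathbb E_pv_{S,w}$ is determined, for all $S$ at once, by the first record and the $n^2$ probabilities of $(X,X')$ under $e\sim p$. These probabilities are expectations of functions of $e$ that vary continuously with $w$.

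**Updating the hypothesis.** Put $\eta=\epsilon/5$ and $T=\lceil\eta^{-2}m\ln n\rceil$, and let $w_1$ be uniform. In round $t$, let $\rho_t$ be a softmax of $U(\cdot;w_t)$ with $U(\rho_t;w_t)\ge\mathrm{OPT}(w_t)-\eta$. Record $U(\rho_t;p)$ and the law of $(X,X')$ for $w=w_t$.

These records determine a softmax $\theta_t$ of the numbers $\mathbb E_pv_{S,w_t}$ whose average is within $\eta$ of their maximum. Both softmax temperatures can be fixed in advance. Define

$$
g_t=\sum_S\theta_t(S)v_{S,w_t}-u_{\rho_t},\qquad w_{t+1}\propto w_t\exp(\eta g_t).
$$

Every update is continuous in the records. By construction and (5),

$$
\mathbb E_pg_t\ge\mathrm{Reg}(\rho_t;p)-\eta,\qquad \mathbb E_{w_t}g_t\le|b_u|+\eta .
$$

Since $-1\le g_t\le3$, Hoeffding's lemma gives

$$
\mathrm{KL}(p\|w_t)-\mathrm{KL}(p\|w_{t+1})\ge\eta(\mathbb E_pg_t-\mathbb E_{w_t}g_t)-2\eta^2 .
$$

Sum over $t$ and use $\mathrm{KL}(p\|w_1)\le m\ln n$. The uniform mixture of $\rho_1,\dots,\rho_T$ has regret at most $|b_u|+5\eta$. Lemma 1 completes the proof. □

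**Corollary 2 (Arbitrary dependence).** *Fix $m$ and $u$, and let $K/n\to1/2$. Then*

$$
\Gamma(n^\omega,\mathcal P_\infty)=G_{\lfloor\omega\rfloor}+o(1)
$$

*for every non-integer $0<\omega<m$ with $\omega<2$ or $\omega>m-1$. For $m\le3$, this covers all non-integer $\omega$ in $(0,m)$.*

*Proof.* Theorem 2 gives the lower bounds. The uniform decision attains $G_0$.

For $G_1$, use the standard concave closure: take $Z=H$ and $\psi(x;p)=-\bar U_1(x;p)$. For each $x$, the minimax theorem and (1) give a random decision $\rho(x)$ with $U(\rho(x);p)\ge\bar U_1(x;p)-G_1$ for all $p$. Since $\max_x\bar U_1(x;p)\ge\mathrm{OPT}(p)$, this surrogate has regret at most $G_1$.

For the last step with $m\ge3$, apply Theorem 3 and the limit $G_{m-1}\to|b_u|$ from Appendix D. □

## 6 FROM THE STAIRCASE TO SPECIFIC LOSSES

### 6.1 What does each budget achieve for three-item outcomes?

Table 2 evaluates Corollary 2 for four utilities considered by Anonymous (2026). Appendix D derives the entries.

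**Table 2: Limits of $\Gamma(n^\omega,\mathcal P_\infty)$ for $m=3$ and $K/n\to1/2$.**

| Utility | $0<\omega<1$ | $1<\omega<2$ | $2<\omega<3$ | $\omega>3$ |
|---|---|---|---|---|
| Additive, $q/3$ | $1/2$ | $0$ | $0$ | $0$ |
| Pair, $q(q-1)/6$ | $3/4$ | $1/4$ | $0$ | $0$ |
| Threshold, $\mathbf 1\{q\ge2\}$ | $1/2$ | $7/27$ | $1/4$ | $0$ |
| All-or-nothing, $\mathbf 1\{q=3\}$ | $7/8$ | $2/(3\sqrt3)$ | $1/8$ | $0$ |

### 6.2 When do adaptivity and dependence matter?

**Proposition 1 (Separations).** *Fix an odd $k\ge3$ and a multiple $m$ of $k$. Let $u(q)=(q/m)^k$ and $c_k=k!/(2k)^k$. Let $n\to\infty$ through multiples of $2m$, with $K=n/2$.*

1. *$G_2\le k^2/(8m)+o(1)$.*
2. *For some constant $C$, every decoder of the marginals of order at most $k-1$ has worst-case regret at least $c_k-k^2/(8m)$ on $\mathcal P_C$.*
3. *If $d=o((n/\log n)^k)$, then $\Gamma(d,\mathcal P_\infty)\ge c_k-o(1)$.*

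Appendix E gives the proof. Take $m$ large compared with $k^2/c_k$. By the first two parts and Theorem 1, a nearly quadratic convex surrogate beats all marginals of order below $k$ on $\mathcal P_C$. By the first and third parts, Corollary 1 fails on $\mathcal P_\infty$ for $2<\omega<k$.

## 7 DISCUSSION AND IMPLICATIONS

Active Johnson layers determine when regret can vanish. Under limited dependence, the gaps $G_r$ determine what smaller budgets achieve. The constructions also suggest what to measure. Theorem 1 combines the identities of $r$ items with adaptively chosen groups for all $m$ items. Theorem 3 compares an observed item with a replacement drawn from the current hypothesis.

**Limitations.** The curve under arbitrary dependence is not determined for $m\ge4$ and $2<\omega<m-1$. Proposition 1 shows that it needs a different formula in general. Our upper bounds use randomized decoders and concern dimension only. They give no useful bounds on conditioning, sample size, or decoding time. The exponent $a$ depends on $m$ and $\epsilon$, and the transitions at integer exponents are not resolved exactly.

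## A CONVEX IMPLEMENTATION OF SEQUENTIAL INTERFACES

We prove Lemma 1 by giving later records much smaller weights than earlier ones.

**Approximating the records.** Define compact boxes $Z_t=Z_{t-1}\times B_t$, where $B_t$ contains the unit neighborhood of every value $F_t(z;e)$ with $z\in Z_{t-1}$. Then $(R_1(p),\dots,R_t(p))\in Z_t$.

We claim that, for each $\delta>0$, there are polynomials $\psi_t(\cdot;e)$ with two properties. Their Hessians are positive definite on $Z_t$. For every $p$, the minimizer of $\psi_t(\cdot;p)$ on $Z_t$ is within $\delta$ of $(R_1(p),\dots,R_t(p))$.

Squared loss proves the claim for $t=1$. For the induction step, take $\psi_{t-1}$ with accuracy $\delta'<1$. Choose a polynomial map $\widetilde F$ within $\delta'$ of $F_t$ on $Z_{t-1}$, and put

$$
\psi_t(z,y;e)=\psi_{t-1}(z;e)+\lambda\|y-\widetilde F(z;e)\|_2^2 .
$$

The $y$-block of the Hessian is $2\lambda I$, and the off-diagonal blocks are $O(\lambda)$. The Schur complement is therefore $\nabla^2\psi_{t-1}+O(\lambda)$, uniformly on $Z_t$. It is positive definite for small $\lambda>0$.

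At the minimizer, $y=\mathbb E_p\widetilde F(z;e)$. The added term is uniformly $O(\lambda)$, so strong convexity places $z$ within $O(\sqrt\lambda)$ of the minimizer of $\psi_{t-1}(\cdot;p)$, uniformly in $p$. Since $F_t$ is uniformly continuous on $Z_{t-1}$, choosing first $\delta'$ and then $\lambda$ small proves the claim.

**A robust decoder.** Fix $\epsilon>0$. For $z\in R(\mathcal P)$, let $\rho_z$ be the given decision. The set

$$
\{R(p):p\in\mathcal P,\ \mathrm{Reg}(\rho_z;p)\ge\gamma+\epsilon\}
$$

is compact and omits $z$. Its complement $O_z$ is open, and these complements cover $R(\mathcal P)$. Choose $\delta$ so that every subset of $R(\mathcal P)$ of diameter at most $4\delta$ lies in some $O_z$.

Decode $\hat z$ by a $\rho_z$ for which $O_z$ contains all points of $R(\mathcal P)$ within $2\delta$ of $\hat z$. Use $\psi_T$ with accuracy $\delta$. Every minimizing sequence is eventually within $2\delta$ of $R(p)$, so its regret is eventually below $\gamma+\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. □

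## B LOCAL CERTIFICATES

We prove Lemma 2. The parameter $\eta$ is chosen at the end, depending only on $m$ and $\epsilon$.

**Initial grouping.** For a coloring $c$ of $[n]$, let $w^c$ be the average of $w$ over color-preserving permutations. For every distribution $\nu$ invariant under these permutations,

$$
\mathrm{KL}(w\|\nu)=\mathrm{KL}(w\|w^c)+\mathrm{KL}(w^c\|\nu). \tag{B.1}
$$

Round each $q_i+1/n$ up to a power of two $a_i$, and let $c_0$ color items by $a_i$. There are at most $\log n+2$ colors. Take $\nu(e)\propto\prod_{i\in e}a_i$. Its normalizing constant is at most $2^m3^{m+1}$. By (B.1) and Jensen's inequality,

$$
\mathrm{KL}(w\|w^{c_0})\le\ln\sum_e\frac{w(e)^2}{\nu(e)}\le I:=\ln(4C\,2^m3^{m+1}).
$$

**Refinement.** Put $L=\lceil m^2/\eta\rceil$. Split every class of size below $L$ into singletons, both initially and after each step below. Write $c\vee S$ for the refinement of $c$ by a set $S$. While some $S$ has $\|w^{c\vee S}-w^c\|_1>\eta$, replace $c$ by $c\vee S$.

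By (B.1) and Pinsker's inequality, each step lowers $\mathrm{KL}(w\|w^c)$ by at least $\eta^2/2$. Splitting small classes cannot raise it. The process therefore ends with at most

$$
k=L(\log n+2)(2L)^{2I/\eta^2}
$$

colors.

**The certificate.** Let $X=(X_1,\dots,X_m)$ be a uniformly random ordering of $e$, and let $\mathbf c=(c(X_j))_j$. Choose $S_w$ optimal for $w$. Let $V_w$ be spanned by $u_{S_w}$ and all functions

$$
e\mapsto\mathbb E[f(\mathbf c,X_1,\dots,X_r)\mid e].
$$

Then $\dim V_w\le k^mn^r+1\le(C\log n)^{a_0}n^r$. Suppose $p$ satisfies (4). By exchangeability, for every $J\subseteq[m]$ with $|J|=r$, the laws of $(\mathbf c,X_J)$ under $p$ and $w$ are within $\eta$ in $\ell_1$.

**Approximate independence.** Fix $S\in\Omega_K$ and put $s_j=\mathbf 1\{X_j\in S\}$. Let $x_i$ be the fraction of the class of $i$ that lies in $S$, so that $x\in H$. Let $\lambda_w$ be the law that draws $\mathbf c$ under $w$ and then draws the $s_j$ independently with the corresponding class fractions. Define $\lambda_p$ similarly.

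The law of $(\mathbf c,s)$ under $w$ equals its law under $w^{c\vee S}$, and so is within $\eta$ of its law under $w^c$. Under $w^c$, given $\mathbf c$, the items are sampled uniformly without replacement from their classes. A singleton class occurs at most once, and every other class has size at least $L$. Sampling with replacement thus changes the law by at most $m^2/L\le\eta$ in $\ell_1$. Finally, $\|\lambda_w-\lambda_p\|_1\le\eta$. Combining these four comparisons,

$$
\big\|\mathrm{law}_p(\mathbf c,s_J)-\lambda_p(\mathbf c,s_J)\big\|_1\le4\eta\qquad(|J|=r). \tag{B.2}
$$

**The regret bound.** There is $M=M(m,\epsilon)$ such that, for all profiles $u$, all $y\in[0,1]^m$, and all laws $\nu$ on $\{0,1\}^m$,

$$
\mathbb E_\nu u(|s|)\le\bar u_r(y)+\frac\epsilon2+M\sum_{|J|=r}\|\nu_J-\mathrm{Bernoulli}(y_J)\|_1 .
$$

Indeed, $\bar u_r$ is jointly continuous in $(u,y)$. The triples $(u,y,\nu)$ with $\mathbb E_\nu u(|s|)\ge\bar u_r(y)+\epsilon/2$ form a compact set on which the sum is positive.

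Apply this inequality conditionally on $\mathbf c$ and use (B.2):

$$
U(S;p)\le\bar U_r(x;p)+\epsilon/2+4\cdot2^mM\eta .
$$

The function $e\mapsto\bar u_r((x_i)_{i\in e})$ depends only on colors, so it lies in $V_w$. By (4) and (1),

$$
\bar U_r(x;p)\le\bar U_r(x;w)+\eta\le\mathrm{OPT}(w)+G_r+\eta\le U(S_w;p)+G_r+2\eta .
$$

Choose $\eta$ with $(4\cdot2^mM+2)\eta\le\epsilon/2$ and maximize over $S$. □

## C NECESSITY PROOF DETAILS

**Spread instances (Lemma 3).** Let $(p^0,x^0)$ attain $G_r$. Fix a large integer $B$, and put $\beta=1/(2B)$ and $N=\lfloor n/B^2\rfloor$. Divide $[0,1]$ into $B$ equal intervals, with midpoints $\xi_b$. Let $I_b$ contain the items whose value $x_i^0$ lies in interval $b$.

Choose disjoint $N$-sets $T_1,\dots,T_B$, with union $T$. The sets $J_b=(I_b\setminus T)\cup T_b$ partition $[n]$ and have size at least $N$. Set $x_i=\xi_b$ on $J_b$. Then $|\sum_ix_i-K|\le2n/B$.

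To draw from $p$, first draw $e^0\sim p^0$. Then draw $e$ uniformly subject to $|e\cap J_b|=|e^0\cap I_b|$ for all $b$. This distribution is $(m/N)$-spread, so $M=2mB^2$ works for large $n$. By (2),

$$
\bar U_r(x;p)\ge\bar U_r(x^0;p^0)-m/B .
$$

Given $S\in\Omega_K$, form $S^0$ by including each item of $I_b$ independently with probability $|S\cap J_b|/|J_b|$. Comparing sampling with and without replacement gives $U(S;p)\le\mathbb E\,U(S^0;p^0)+m^2/N$. Also $|\mathbb E|S^0|-K|\le BN\le n/B$. By (2),

$$
\mathrm{OPT}(p)\le\mathrm{OPT}(p^0)+\frac{m^2}N+\frac m{\alpha n}\Big(\frac nB+\sqrt n\Big).
$$

Taking first $B$ and then $n$ large proves the lemma. □

**Shared minimizers (Lemma 4).** Extend each $\psi(\cdot;e)$ by $+\infty$ outside $Z$. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Evaluating at zero gives $g_e\in\mathbb R^d$ and $c_e\in\mathbb R$, for $e\in\operatorname{supp}p$, such that

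$$
s_e(z):=\psi(z;e)-\langle g_e,z\rangle-c_e\ge0,\qquad \mathbb E_pg_e=0,\qquad \mathbb E_pc_e=\inf_z\psi(z;p).
$$

Take a minimizing sequence $z_k$ for $p$, so that $\mathbb E_ps_e(z_k)\to0$. After passing to a subsequence, $\rho(z_k)$ converges to some $\rho$.

Let $V$ be spanned by the constants, the coordinates of $g_e$, and $u_\rho$. If $q\le\Lambda p$ agrees with $p$ on $V$, then $\psi(z;q)=\mathbb E_qc_e+\mathbb E_qs_e(z)$ and $\mathbb E_qs_e(z_k)\to0$. Thus $z_k$ is also minimizing for $q$, and

$$
\mathrm{OPT}(q)\le U(\rho;q)+\gamma=U(\rho;p)+\gamma\le\mathrm{OPT}(p)+\gamma .\qquad\square
$$

**Hidden gain (Lemma 5).** Linear programming duality gives $v_S\in V$ with

$$
\Phi(S)=\mathbb E_pF_S,\qquad F_S=v_S+\Lambda(u_S-v_S)_+ .
$$

Since $\Lambda\ge2$ and $u_S\ge0$, we have $F_S\ge|v_S|$. In particular, $\mathbb E_p|v_S|\le1$.

For $A\subseteq[n]$, define the orthonormal characters and coefficients

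$$
\phi_A(S)=\prod_{i\in A}\frac{\mathbf 1\{i\in S\}-x_i}{\sqrt{x_i(1-x_i)}},\qquad \hat v_e(A)=\mathbb E_S[v_S(e)\phi_A(S)].
$$

For each $e$, let $f_e$ be the density, relative to the product law, of a law attaining $\bar u_r((x_i)_{i\in e})$. It depends only on $S\cap e$ and satisfies $0\le f_e\le\Lambda$. Its coefficients vanish for $1\le|A|\le r$ and satisfy $|\hat f_e(A)|\le\beta^{-|A|/2}$. Therefore

$$
\mathbb E_SF_S(e)\ge\mathbb E_S\big[v_S(e)+f_e\cdot(u_S(e)-v_S(e))\big]\ge\bar u_r((x_i)_{i\in e})-\sum_{A\subseteq e,\ |A|>r}\beta^{-|A|/2}|\hat v_e(A)|. \tag{C.1}
$$

We first bound the size of $S\mapsto v_S(e)$. Take an Auerbach basis $b_1,\dots,b_D$ of $V$ in $L_1(p)$, meaning that the basis vectors and their coordinate functionals all have norm one. Then

$$
|v_S(e)|\le h_0(e):=\sum_k|b_k(e)|,\qquad \mathbb E_ph_0=D .
$$

Put $h_1(e)=\mathbb E_S|v_S(e)|$ and $t'=t/(t-1)$. The $L_{t'}$ norm of $S\mapsto v_S(e)$ is at most $h(e):=h_1(e)^{1/t'}h_0(e)^{1/t}$. Hölder's inequality gives $\mathbb E_ph\le D^{1/t}\le2$.

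On a product space whose coordinate atoms have probability at least $\beta$, every degree-$j$ function satisfies $\|g\|_t\le(t/\beta)^{j/2}\|g\|_2$ (O'Donnell, 2014, Theorem 10.21). By duality,

$$
\Big(\sum_{|A|=j}\hat v_e(A)^2\Big)^{1/2}\le(t/\beta)^{j/2}h(e).
$$

Next we use the dimension bound. As $e$ varies, the vectors $(\hat v_e(A))_{|A|=j}$ lie in one space of dimension at most $D$. Let $\ell_j(A)$ be the diagonal entries of its orthogonal projector. Then

$$
\sum_{|A|=j}\ell_j(A)\le D,\qquad |\hat v_e(A)|\le\sqrt{\ell_j(A)}\,(t/\beta)^{j/2}h(e).
$$

The sum in (C.1) is thus at most $h(e)L(e)$, where

$$
L(e)=\sum_{j=r+1}^m(t/\beta^2)^{j/2}\sum_{A\subseteq e,\ |A|=j}\sqrt{\ell_j(A)} .
$$

By Cauchy–Schwarz and spreadness, the inner sum has expectation at most $\sqrt{m^j\tau^jD}$. Hence $\mathbb E_pL\le m\sqrt{D\vartheta^{r+1}}$.

Finally, $F_S\ge0$ and $\bar u_r\le1$, so the error in (C.1) may be replaced by $\min(1,hL)\le\sqrt{hL}$. Its expectation is at most $\sqrt{2\,\mathbb E_pL}\le(4m^2D\vartheta^{r+1})^{1/4}$. □

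## D EXPLICIT GAP VALUES

Let $K/n\to1/2$. Suppose either that $\theta=1/2$, or that $1/2<\theta<1$ and $u$ is nondecreasing. Then

$$
\liminf_nG_r\ge\bar u_r(\theta,\dots,\theta)-\bar u_m(\theta,\dots,\theta). \tag{D.1}
$$

To see this, take $T=[n]$ in the first case and $|T|=\lceil K/\theta\rceil$ in the second. Let $p$ be uniform on the $m$-subsets of $T$. Put $x_i=K/|T|$ on $T$ and $x_i=0$ elsewhere. Any $K$-subset of $T$ is optimal, and its utility tends to $\bar u_m(\theta,\dots,\theta)$.

**First and last gaps.** Since $\min_p\mathrm{OPT}(p)$ is attained at the uniform distribution, $G_0\to\max u-\bar u_m(1/2,\dots,1/2)$.

For $m\ge2$, an $(m-1)$-wise independent law differs from the product law by $\lambda(-1)^{|s|}$. Nonnegativity bounds $|\lambda|$ by the smallest product atom in one parity class. That atom is at most the geometric mean of its class, which equals $\prod_i\sqrt{x_i(1-x_i)}\le2^{-m}$. Thus $\bar u_{m-1}-\bar u_m\le|b_u|$, with equality at $x_i=1/2$. Equations (3) and (D.1) give $G_{m-1}\to|b_u|$.

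**Additive, pair, and all-or-nothing utilities.** Let $m=3$. For additive utility, $\bar u_1=\bar u_3$. For pair utility, each pair contributes a gap of at most $\min(x_i,x_j)-x_ix_j\le1/4$, with equality at $\theta=1/2$. For all-or-nothing utility,

$$
\bar u_1(x)-\bar u_3(x)=\min_ix_i-x_1x_2x_3\le\max_\theta(\theta-\theta^3)=\frac2{3\sqrt3},
$$

with equality at $\theta=1/\sqrt3$. Apply (3) and (D.1).

**Threshold utility.** At $\theta=2/3$, the uniform law on strings of weight two gives a gap of $1-20/27=7/27$.

For the upper bound, divide the cube into the tetrahedron spanned by its even vertices and the four corner simplices at its odd vertices. On the tetrahedron, use the affine majorant $|s|/2$ of $u(|s|)$. With $z_i=1-2x_i$, its expected slack under the product law is $(1-z_1z_2z_3)/4$. If $z_1z_2z_3<0$, a facet inequality gives $\sum_i|z_i|\le1$. Hence $z_1z_2z_3\ge-1/27$, and the slack is at most $7/27$.

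At corner $111$ use the majorant $1$. At corner $100$ use $s_2+s_3$, and treat the other corners symmetrically. In each case the expected slack is the probability that at least two bits differ from the corner. It increases with the flip probabilities, so it is largest on the face shared with the tetrahedron. There the two majorants coincide. Thus $G_1\to7/27$. □

## E PROOF OF THE SEPARATIONS

Put $f(t)=t^k$. For a random variable $W\in[0,1]$ of variance at most $1/(4m)$, convexity and Taylor's theorem give

$$
f(\mathbb EW)\le\mathbb Ef(W)\le f(\mathbb EW)+k^2/(8m). \tag{E.1}
$$

**The second gap.** The average of $m$ pairwise independent bits has variance at most $1/(4m)$. Equations (E.1) and (3) prove the first claim.

**Fixed-order marginals.** Fix $T\subseteq[n]$ with $|T|=n/2$. Let $B\sim\mathrm{Binomial}(k,1/2)$ and $F=\mathbb Ef(B/k)$. Draw $e$ uniformly subject to $|e\cap T|=mB/k$. Let $p^+$ and $p^-$ be its laws conditional on $B$ being odd and even, respectively.

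Both laws have atoms $O(n^{-m})$, so they lie in some fixed $\mathcal P_C$. An order-$j$ inclusion probability is the expectation of a polynomial of degree at most $j$ in $B$. The two conditional laws of $B$ share their first $k-1$ moments, so $p^+$ and $p^-$ share all marginals of order below $k$.

The $k$-th difference of $j\mapsto(j/k)^k$ is $k!/k^k$, and $k$ is odd. Hence

$$
U(T;p^+)=U([n]\setminus T;p^-)=F+c_k .
$$

Now let $S$ contain a fraction $y$ of $T$, and hence a fraction $1-y$ of its complement. Given $B$, the normalized overlap has mean $yB/k+(1-y)(1-B/k)$. Its variance is at most $1/(4m)$, since the overlap is a sum of two independent hypergeometric variables. By (E.1), convexity, and the symmetry of $B$,

$$
\tfrac12\big[U(S;p^+)+U(S;p^-)\big]\le F+k^2/(8m).
$$

A decoder of the shared marginals uses the same random decision for both laws. This proves the second claim.

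**Clustered outcomes.** Divide the items into $n'=nk/m$ clusters of size $m/k$, and restrict outcomes to unions of $k$ clusters. A decision induces cluster fractions summing to $n'/2$. These fractions are the marginals of some random choice of $n'/2$ whole clusters. By Jensen's inequality, that choice has at least the same expected utility on every restricted outcome.

Any surrogate for the original loss therefore gives a surrogate, of the same dimension and no larger regret, for the $k$-item problem on $n'$ clusters with profile $(j/k)^k$. Appendix D shows that its gap $G_{k-1}$ tends to $c_k$. Theorem 2 proves the third claim. □
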